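# Nested Inverse: An Optimal Mechanism for Arbitrary Functions under User Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under user differential privacy (user-DP), a mechanism is $(\rho,c)$-down neighborhood optimal if its error on every instance is at most $c$ times the best error attainable on the sub-instances within distance $\rho$. The shifted inverse mechanism of Fang, Dong, and Yi achieves $\rho,c=O(\frac1\varepsilon\log D)$ for every monotonic function with range $\{0,\dots,D\}$. We give an $\varepsilon$-DP mechanism with $\rho=(1+o(1))\frac1\varepsilon\ln D$ and $c=O(\log\log D)$ for every function, monotonic or not. Both parameters are best possible, including their leading constants. The ratio is within an additive $O(\log\log\log D)$ of the best general guarantee at any radius, and its leading term tends to $1.544\ldots\cdot\ln\ln D$ as $\varepsilon\to0$. For monotonic functions, the mechanism needs only the quantities that the shifted inverse mechanism already computes. We also give polynomial-time versions for $k$-selection, the median, and the mean.

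**KEYWORDS:** Differential privacy; Instance optimality; Down sensitivity

## 1 INTRODUCTION

When one user may own arbitrarily many tuples, almost every statistic has a huge global sensitivity, and worst-case error says little about a mechanism. A more useful test compares the mechanism, on each instance, with the best private mechanism designed for that instance and the instances obtained from it by a few deletions. Fang, Dong, and Yi [10] showed that every monotonic function passes this test up to logarithmic factors. This paper determines how well the test can be passed in general.

### 1.1 The User-DP Model

We use the model of [10]. Fix an infinite universe of users and an integer $\ell\ge1$. An *instance* $V$ assigns to each set $x$ of at most $\ell$ users a multiset $V(x)$ of natural numbers, the tuples that these users own jointly. The multiset $S(V)$ of all tuples is finite.

Write $W\preceq V$ if $W(x)\subseteq V(x)$ for all $x$. Two instances are *neighbors*, $V\sim V'$, if one contains the other and a single user, the *witness*, belongs to every $x$ on which they differ. Let $d$ be the resulting path distance, and let
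$$\mathcal N_j(V)=\{W\preceq V: d(V,W)\le j\}.$$
Tuple-DP and node-DP are special cases of this model.

### 1.2 Monotonic and Arbitrary Functions

Let $[D]=\{0,\dots,D\}$. We wish to release $f(V)$, where $f$ maps instances to $[D]$. The function is *monotonic* if $W\preceq V$ implies $f(W)\le f(V)$. In [10], $f(V)$ depends only on $S(V)$. Our upper bounds do not need this restriction, and our lower bounds respect it.

### 1.3 Down Neighborhood Optimality

The benchmark of [7, 10] is
$$\mathcal L(V,\rho)=\inf_{M'}\ \max_{W\in\mathcal N_\rho(V)}\ \inf\Big\{\xi:\Pr\big[|M'(W)-f(W)|\le\xi\big]\ge\tfrac23\Big\},$$
where $M'$ ranges over all $\varepsilon$-DP mechanisms. An $\varepsilon$-DP mechanism $M$ is *$(\rho,c)$-down neighborhood optimal* if, for every $V$,
$$\Pr\big[|M(V)-f(V)|\le c\cdot\mathcal L(V,\rho)\big]\ge\tfrac23 .$$
We call $\rho$ the *radius* and $c$ the *ratio*. Decreasing either one strengthens the guarantee. The main theorem of [10] (Theorem 4.4) gives, for monotonic $f$,
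$$\rho=\tfrac4\varepsilon\ln(3D+3),\qquad c=\tfrac8\varepsilon\ln(3D+3).$$

### 1.4 Our Results

Throughout, $D$ exceeds a sufficiently large absolute constant, and all hidden constants are absolute. We assume $0<\varepsilon<\ln2$. Section 6.2 shows that no general guarantee is possible for fixed $\varepsilon\ge\ln 2$. Let $q=0.5233\ldots$ be the real root of $q^3+q=\frac23$, and put $\kappa=1/\ln(1/q)=1.544\ldots$

**Theorem 1.1.** *Let $\mathcal F$ be either the class of monotonic functions or the class of all functions with range $[D]$. There is a number $c^*=c^*(\mathcal F,\varepsilon,D)$, satisfying*
$$c^*=\Theta(\log\log D)\qquad\text{and}\qquad c^*=(\kappa\pm O(\varepsilon))\ln\ln D\pm O(1),$$
*such that the following hold for every $\ell$.*

1. *Every $f\in\mathcal F$ has a $(\rho,c)$-down neighborhood optimal mechanism with*
$$\rho=\frac{\ln D+O((\log\log D)^2)}{\varepsilon},\qquad c=c^*+O(\log\log\log D).$$
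2. *Some $f\in\mathcal F$ requires $c\ge c^*-O(\log\log\log D)$, however large $\rho$ is.*
3. *Some $f\in\mathcal F$ requires $\rho\ge\frac1\varepsilon\ln\frac{2(D+1)}3-1$, however large $c$ is.*

Thus the dependence of the ratio on $D$ improves exponentially, and the ratio no longer grows with $1/\varepsilon$. To first order, there is no trade-off between radius and ratio. Part 1 is proved in Section 4, and parts 2 and 3 in Section 6.

For monotonic $f$, the mechanism is a polynomial-time computation on the values $\check f(V,j)$ used in [10]. As in [10], computing those values can take super-polynomial time. For arbitrary $f$, the mechanism evaluates $f$ on $\mathcal N_{2\rho}(V)$, which can take exponential time.

Section 5 obtains radius $O(\frac\ell\varepsilon\log D)$ and ratio $O(\ell\log\log D)$ in polynomial time for $k$-selection, the median, and the rounded mean. For $k$-selection with general $k$, the ratio in [10] is $O(\frac\ell\varepsilon\log D)$. Non-monotonic functions, including the median and the mean, were left open there.

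## 2 RELATED WORK

Neighborhood optimality is due to Asi and Duchi [2], and its downward version to Dong et al. [7]. After [10], the closest general result is that of Linder, Raskhodnikova, Smith, and Steinke [15]. For an arbitrary function, their Sens-o-Matic mechanism has error at most the largest change caused by $O(\frac1\varepsilon\log D)$ deletions, and they prove that this depth is optimal up to a constant factor. By Lemma 3.3 below, such a guarantee gives ratio $O(\log D)$. Their other mechanisms add less noise but require the analyst to supply a sensitivity bound. Afzali, Ashtiani, and Smith [1] extend [15] to vector-valued functions and recover the same guarantee in one dimension. Other recent work [4, 18] reduces the number of evaluations of $f$ in statistical settings. Dick et al. [6] study a related subset benchmark for statistics that are monotone under stochastic dominance, with logarithmic losses and an additive error term.

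Doubly logarithmic factors were known in two settings. Dong and Yi [8] proved a tight ratio of $\Theta(\frac1\varepsilon\log\log D)$ for the mean under tuple-DP, against a benchmark of radius one. Lipschitz extensions combined with the generalized exponential mechanism [12, 17] give similar factors for monotonic graph statistics. There the error is measured against the sensitivity over all induced subgraphs, which corresponds to an unbounded radius.

We use several existing ideas:

- Recentering at a rough estimate and then searching over geometric scales appears in [8]; see also [9]. Our ratio lower bound adapts the lower bound of [8], and both of our lower bounds are packing arguments [11].
- The interleaving of the values $\check f(V,j)$, the linear program in Section 5, and its rounding come from [10].
- The link with the interior point problem is made in [15], and binary trees are a standard tool for that problem [5, 13].
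- Intersecting stable subsets is an idea of Kohli and Laskowski [14], developed further in [15].
- Pointwise minima of private densities are used by Borgs et al. [3] to extend mechanisms.

Our main addition is a way to nest private searches so that each one runs at almost the entire privacy budget.

## 3 PRELIMINARIES

### 3.1 Differential Privacy

Two distributions are *$\varepsilon$-close* if they give every event probabilities within a factor $e^\varepsilon$ of each other. A mechanism is $\varepsilon$-DP if its output distributions on neighbors are $\varepsilon$-close.

**Lemma 3.1 (Packing).** *Let $M$ be $\varepsilon$-DP, and let $V_1,\dots,V_m$ be within distance $t$ of the empty instance. If $\Pr[M(V_i)\in E_i]\ge\frac23$ for disjoint events $E_i$, then $m\le\frac32e^{\varepsilon t}$.*

*Proof.* On the empty instance, each $E_i$ has probability at least $\frac23e^{-\varepsilon t}$. □

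### 3.2 Down Neighborhoods

Define $W\wedge X$ by $(W\wedge X)(x)=W(x)\cap X(x)$, the intersection of multisets.

**Lemma 3.2.** *Let $W\in\mathcal N_a(V)$.*

*(a) There is a chain $W=V_0\preceq\dots\preceq V_a=V$ in $\mathcal N_a(V)$ whose consecutive members are equal or neighbors.*

*(b) $\mathcal N_r(W)\subseteq\mathcal N_{a+r}(V)$ for all $r$.*

*(c) If $X\preceq V$, then $W\wedge X\in\mathcal N_a(X)$.*

*Proof.* The witnesses along a shortest path from $V$ to $W$ form a set $U$ of at most $a$ users that meets every $x$ with $W(x)\ne V(x)$. Starting from $W$, restore the tuples of these users one user at a time. This proves (a). Part (b) is the triangle inequality. For (c), the set $U$ also meets every $x$ on which $W\wedge X$ and $X$ differ, so the same restoration applies. □

### 3.3 The Growth Function

Let $\omega_j(V)=\max_{W\in\mathcal N_j(V)}|f(V)-f(W)|$. To obtain the right leading constant, we need the best possible bound on $\omega_j$ in terms of $\mathcal L$.

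**Definition 1.** A real sequence $a_0,\dots,a_t$ is *admissible* if there are random variables $Y_0,\dots,Y_t$ such that consecutive ones have $\varepsilon$-close distributions and $\Pr[|Y_j-a_j|\le1]\ge\frac23$ for all $j$. Let $G_{\rm all}(t)$ be the supremum of $a_t-a_0$ over admissible sequences. Let $G_{\rm mon}(t)$ be the supremum over nondecreasing admissible sequences.

We write $G$ for the version that corresponds to the class $\mathcal F$, and set
$$\Lambda=\ln\ln D,\qquad c^*=G(\lceil\Lambda/\varepsilon\rceil).$$

**Lemma 3.3.** *(a) $G$ is nondecreasing and subadditive, $G(1)\le2$, and $G(t)\le6\varepsilon t+2$. In particular, $|G(t)-G(t')|\le6\varepsilon|t-t'|+2$.*

*(b) For $f\in\mathcal F$ and $j\le\rho$, we have $\omega_j(V)\le G(j)\,\mathcal L(V,\rho)$.*

*Proof.* (a) Repeating the last term of a sequence proves monotonicity, and splitting a sequence proves subadditivity. Let $k\ge1$ be the largest integer with $k\varepsilon<\ln2$. Then $2k\varepsilon\ge\ln2$, so $1/k\le3\varepsilon$. If $|i-j|\le k$ and $|a_i-a_j|>2$, then
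$$\tfrac23\le\Pr[|Y_i-a_i|\le1]\le e^{k\varepsilon}\Pr[|Y_j-a_i|\le1]\le\tfrac13e^{k\varepsilon}<\tfrac23,$$
a contradiction. Hence $G(t)\le2\lceil t/k\rceil$, which gives both bounds.

(b) For $\xi>\mathcal L(V,\rho)$, some $\varepsilon$-DP mechanism $M'$ has error at most $\xi$, with probability at least $\frac23$, on each member of $\mathcal N_\rho(V)$. Given $W\in\mathcal N_j(V)$, take the chain of Lemma 3.2(a). The variables $M'(V_i)/\xi$ show that the sequence $f(V_i)/\xi$ is admissible. So is its negation, and the sequence is nondecreasing when $f$ is monotonic. Thus $|f(V)-f(W)|\le G(j)\xi$. Now let $\xi$ decrease to $\mathcal L(V,\rho)$. □

The next result is proved in Appendix A. Together with Lemma 3.3(a), it gives the estimates of $c^*$ in Theorem 1.1.

**Theorem 3.4.** *Let $\Delta=2/\kappa=1.295\ldots$ Then*
$$\frac{2\varepsilon t}{\Delta+\varepsilon}-2\ \le\ G_{\rm mon}(t)\ \le\ G_{\rm all}(t)\ \le\ (\kappa+O(\varepsilon))\,\varepsilon t+O(1).$$

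## 4 A GENERAL MECHANISM FOR ARBITRARY FUNCTIONS

### 4.1 The Mechanism

The shifted inverse mechanism aims at the value of $f$ after $\Theta(\frac1\varepsilon\log D)$ deletions. Its ratio is therefore $\Omega(\log D)$ even for counting with one tuple per user. The logarithm is the price of searching among $D+1$ candidates. Once a rough estimate is available, we can instead search a geometric grid around it. Such a grid has only polylogarithmically many points.

Dividing the budget between these searches would lose a constant factor in the radius or in the ratio. We avoid this loss as follows. The first search needs a high privacy rate only to suppress the many candidates that are far from the data. The later search matters only for the few candidates that are close. We therefore give each joint outcome the *minimum* of two weights, one for each purpose. Taking a minimum does not add the privacy losses.

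**Deficit functions.** The mechanism accesses the data through the following object. An *interval* of a finite set $\Gamma$ of integers is a possibly empty set of consecutive elements of $\Gamma$.

**Definition 2.** Suppose that each instance $V$ has a *window* $J(V)$, a nonempty interval of $\Gamma$. A *deficit function of depth $\rho$* assigns a value $s(V,I)\in[\rho]$ to each instance $V$ and interval $I$, such that:

- **(D1)** $|s(V,I)-s(V',I)|\le1$ whenever $V\sim V'$.
- **(D2)** $s(V,I)=0$ whenever $I\supseteq J(V)$.
- **(D3)** $\sum_i(\rho-s(V,I_i))\le\rho$ for pairwise disjoint intervals $I_i$.
- **(D4)** $s(V,I\cap I')\le3\max\{s(V,I),s(V,I')\}$.

One can picture $\rho$ points in the window, with $s(V,I)$ counting those outside $I$. Applying (D2) and (D3) to $\Gamma$ and $\emptyset$ gives $s(V,\emptyset)=\rho$.

**One search.** Algorithm 1 selects a point $z$ of the window together with an output of a further mechanism $M_z$, called the *continuation*. Its first weight is that of an exponential mechanism [16] with a small rate $\lambda$.

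---

**Algorithm 1: `Locate`**

**Parameters:** $\varepsilon,\gamma\in(0,1]$, $\beta\in(0,\frac12)$, and $n,K\ge1$. Set
$$h=\lceil\log_2(n+1)\rceil,\quad\lambda=\frac{\gamma\varepsilon}3,\quad T=\Big\lceil\frac1\lambda\ln\frac{12Kh}{\beta\gamma}\Big\rceil,\quad\delta=e^{-\lambda T},\quad\rho=\Big\lceil\frac{\ln n}\varepsilon\Big\rceil+10T.$$

**Input:** An instance $V$; a deficit function $s$ of depth $\rho$ on a set $\Gamma$ with $|\Gamma|\le n$; and, for each $z\in\Gamma$, a $(1-\gamma)\varepsilon$-DP mechanism $M_z$ with at most $K$ possible outputs.

1. Fix a binary search tree on $\Gamma$ with at most $h$ levels, independently of $V$. Let $I_z$ be the interval of keys in the subtree of $z$.
2. With $\Gamma_{<z}$ and $\Gamma_{>z}$ denoting the keys below and above $z$, define the *penalty*
$$b(V,z)=\max\{0,\ s(V,I_z)-3T,\ T-s(V,\Gamma_{<z}),\ T-s(V,\Gamma_{>z})\}.$$
3. Let $\psi(b)=e^{-\lambda b}$ for $b\le2T$, and $\psi(b)=\delta^2e^{-\varepsilon(b-2T)}$ for $b\ge2T$. Put $Z(V)=\sum_z\psi(b(V,z))$.
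4. Define
$$w(V,z,y)=\min\Big\{\frac{e^{-\lambda b(V,z)}}{Z(V)}\Pr[M_z(V)=y],\ \ e^{-\varepsilon(b(V,z)-T)}\Big\}.$$
5. Return $(z,y)$ with probability $(1-\beta)w(V,z,y)$, and $\bot$ with the remaining probability.

---

**Grids.** For $z\in[D]$ and $0<\eta\le1$, let
$$\Gamma(z,\eta)=[D]\cap\big(\{z\}\cup\{z\pm\lceil(1+\eta)^i\rceil:i=0,1,\dots\}\big).$$
This set has at most $3+2\log_{1+\eta}D\le6\eta^{-1}\ln D$ points. Let $\pi_{z,\eta}$ round each $y\in[D]$ toward $z$ to a grid point. This map is nondecreasing and onto the grid, and
$$|\pi_{z,\eta}(y)-y|\le\eta\,|y-z|.\tag{1}$$
Taking preimages under $\pi=\pi_{z,\eta}$ preserves intervals, disjointness, and intersections. A deficit function $s$ on $[D]$ therefore *induces* a deficit function $s(V,\pi^{-1}(I))$ on the grid, with the same depth and with window $\pi(J(V))$.

---

**Algorithm 2: `NestedInverse`**

Use three levels of `Locate`, with $\beta=\frac1{18}$, $\eta_2=1/\ln D$, $\eta_3=\Lambda^{-2}$, and the following parameters. Here $z_i$ is the point selected at level $i$.

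| Level | Set $\Gamma$ | Budget | $\gamma$ | $n$ | $K$ |
|---|---|---|---|---|---|
| 1 | $[D]$ | $\varepsilon$ | $1/\Lambda$ | $D+1$ | $n_2(n_3+1)+1$ |
| 2 | $\Gamma(z_1,\eta_2)$ | $(1-1/\Lambda)\varepsilon$ | $1/\Lambda$ | $n_2=6\ln^2D$ | $n_3+1$ |
| 3 | $\Gamma(z_2,\eta_3)$ | $(1-1/\Lambda)^2\varepsilon$ | $1$ | $n_3=6\Lambda^2\ln D$ | $1$ |

Let $\rho_i$ be the depth required at level $i$. That level uses a deficit function of depth $\rho_i$ on $[D]$, or the one it induces on the grid.

The continuation of level 1 is level 2, that of level 2 is level 3, and that of level 3 is a constant. Run level 1 and return $z_3$. If its output contains $\bot$, return $0$.

---

At levels 1 and 2 we have $\ln(Kh/\gamma)=O(\Lambda)$, so $T=O(\Lambda^2/\varepsilon)$. At level 3 we have $h=O(\Lambda)$, so $T=O(\frac1\varepsilon\log\Lambda)$, while $\ln n_3=\Lambda+O(\log\Lambda)$. Consequently,
$$\rho_1=\frac{\ln D+O(\Lambda^2)}\varepsilon,\qquad\rho_2=O\Big(\frac{\Lambda^2}\varepsilon\Big),\qquad\rho_3=\frac{\Lambda+O(\log\Lambda)}\varepsilon.\tag{2}$$
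Since $D$ is large, $\rho_2,\rho_3\le\rho_1$.

### 4.2 Analysis

We first construct deficit functions, starting with those that come from a list of values.

**Lemma 4.1.** *Let $m\in\{1,2\}$. Suppose that $v_0(V),\dots,v_{m\rho-1}(V)\in[D]$ satisfy $v_{j+1}(V)\le v_j(V')$ for all ordered pairs of neighbors $V,V'$. If $m=1$, suppose also that each $v_j$ is monotonic. Then*
$$s(V,I)=\Big\lceil\tfrac1m\,\#\{j:v_j(V)\notin I\}\Big\rceil$$
*is a deficit function of depth $\rho$, with window $[\min_jv_j(V),\max_jv_j(V)]$.*

*Proof.* Let $C(V,y)=\#\{j:v_j(V)\ge y\}$. The hypothesis gives $|C(V,y)-C(V',y)|\le1$ for neighbors. The number of values in $[y,y']$ is $C(V,y)-C(V,y'+1)$, so it changes by at most $2$. When the $v_j$ are monotonic, the two terms cannot move in opposite directions, so it changes by at most $1$. This proves (D1).

Property (D2) is immediate. Property (D3) follows from $\rho-s(V,I)=\lfloor\frac1m\#\{j:v_j(V)\in I\}\rfloor$. Finally, $s(V,I\cap I')\le s(V,I)+s(V,I')$, which gives (D4). □

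For monotonic $f$, take $m=1$ and the values from [10],
$$v_j(V)=\check f(V,j)=\min_{W\in\mathcal N_j(V)}f(W).$$
They are nonincreasing in $j$, and monotonic in $V$ by Lemma 3.2(c). These two facts give $v_{j+1}(V)\le v_j(V')$ when $V\preceq V'$. Lemma 3.2(b) gives the same inequality when $V'\in\mathcal N_1(V)$. Every point of the window is within $\omega_\rho(V)$ of $f(V)$.

The same accuracy is possible without monotonicity.

**Lemma 4.2.** *For every $f$ and $\rho\ge1$, there is a deficit function of depth $\rho$ with window $[\min f(\mathcal N_\rho(V)),\max f(\mathcal N_\rho(V))]$. It depends only on the values of $f$ on $\mathcal N_{2\rho}(V)$.*

*Proof.* A *certificate* for $(V,I)$ is a triple $(W,a,r)$, with integers $0\le a<r\le\rho$, such that
$$W\in\mathcal N_a(V)\qquad\text{and}\qquad f(\mathcal N_r(W))\subseteq I.$$
Its *length* is $r-a$. Let $s(V,I)$ be $\rho$ minus the largest length of a certificate, or $\rho$ if there is none. The claim about $\mathcal N_{2\rho}(V)$ follows from Lemma 3.2(b). We use parts (b) and (c) of that lemma throughout.

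(D1) Let $V'\in\mathcal N_1(V)$. It suffices to transfer each certificate of length at least $2$ to the other instance, losing one unit of length. A certificate $(W,a,r)$ for $V'$ gives the certificate $(W,a+1,r)$ for $V$. A certificate $(W,a,r)$ for $V$ gives $(W\wedge V',a,r-1)$ for $V'$, because $W\wedge V'\in\mathcal N_a(V')\cap\mathcal N_1(W)$.

(D2) Use the certificate $(V,0,\rho)$.

(D3) Let $(W,a,r)$ and $(W',a',r')$ certify $I$ and $I'$. Then
$$W\wedge W'\in\mathcal N_{a'}(W)\cap\mathcal N_a(W').\tag{3}$$
If the segments $[a,r]$ and $[a',r']$ meet, then $a'\le r$ and $a\le r'$, so $f(W\wedge W')\in I\cap I'$. Certificates for disjoint intervals therefore give disjoint segments of $[0,\rho]$, whose lengths sum to at most $\rho$.

(D4) Let $m=\max\{s(V,I),s(V,I')\}$. We may assume $3m<\rho$. Take longest certificates as above, so that $\rho-r+a\le m$ and $\rho-r'+a'\le m$. In particular, $a,a'\le m$. Put $r''=\min\{r-a',r'-a\}$. Then $r''-(a+a')\ge\rho-3m>0$. By (3), the triple $(W\wedge W',a+a',r'')$ certifies $I\cap I'$. □

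Next we analyze `Locate`, using the notation of Algorithm 1. By (D1), the penalty is an integer with sensitivity at most $1$.

**Lemma 4.3.** *For every $V$:*

*(a) Some $z$ has $b(V,z)=0$.*

*(b) If $b(V,z)<T$, then $z\in J(V)$.*

*(c) At most $h$ points have $b(V,z)<2T$, and*
$$\sum_{z:\,b(V,z)\ge2T}e^{-\varepsilon(b(V,z)-2T)}\le3h.$$

*Proof.* (a) Walk down from the root. At $z$, go left if $s(V,\Gamma_{<z})<T$. Otherwise, go right if $s(V,\Gamma_{>z})<T$. Otherwise, stop.

The current interval is always the intersection of a prefix and a suffix of $\Gamma$, each with deficit less than $T$. By (D4), its deficit is at most $3T<\rho$, so it is nonempty. Hence the walk never leaves the tree. The node where it stops has penalty $0$.

(b) If $z\notin J(V)$, then $\Gamma_{<z}$ or $\Gamma_{>z}$ contains $J(V)$. By (D2), $b(V,z)\ge T$.

(c) Put $m_z=\rho-s(V,I_z)$ and $B=\rho-5T\ge\rho/2$. By (D3), the $m_z$ on any one level of the tree sum to at most $\rho$. If $b(V,z)<2T$, then $m_z>B$, which can happen at most once per level.

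If $b(V,z)\ge2T$, then $b(V,z)=s(V,I_z)-3T$. Thus $b(V,z)-2T=B-m_z$, with $0\le m_z\le B$. By convexity,
$$e^{-\varepsilon(B-m_z)}\le e^{-\varepsilon B}+m_z/B.$$
Summing over these $z$ gives at most $ne^{-\varepsilon B}+h\rho/B\le1+2h\le3h$. □

**Lemma 4.4.** *`Locate` is well defined and $\varepsilon$-DP. For every $V$, there are weights $p_z\ge0$ for $z\in J(V)$, with $\sum_zp_z\ge1-2\beta$, such that it returns each $(z,y)$ with probability at least $p_z\Pr[M_z(V)=y]$.*

*Proof.* The choice of $T$ gives $\delta\le\beta\gamma/(12Kh)$. By Lemma 4.3,
$$1\le Z(V)\le h+3h\delta^2\le2h,\qquad\sum_{z:\,b(V,z)\ge T}\psi(b(V,z))\le h\delta+3h\delta^2\le2h\delta.\tag{4}$$

*Total probability.* Write $b=b(V,z)$. We claim that
$$\sum_yw(V,z,y)\le\frac{\psi(b)}{Z(V)},\quad\text{with equality if }b\le T.\tag{5}$$
For $b\le2T$, the inequality follows from the first term of the minimum. For $b\le T$, that term is at most $1$ and the second is at least $1$, so equality holds. For $b\ge2T$, the second term and $\varepsilon\ge3\lambda$ bound the sum by
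$$Ke^{-\varepsilon(b-T)}\le K\delta^3e^{-\varepsilon(b-2T)}=K\delta\,\psi(b)\le\frac{\psi(b)}{2h}.$$
This proves (5). The weights $w$ therefore sum to at most $1$, and $\Pr[\bot]\ge\beta$.

*Privacy of the outputs $(z,y)$.* Fix $V\sim V'$, and use primes for quantities at $V'$. Let $A$ be the set of points whose penalty is at most $T$ on both instances. Every other point has penalty at least $T$ on both. Let $R=\sum_{z\notin A}\psi(b(V,z))$. By (4), $R,R'\le2h\delta$.

The terms of $Z$ change by a factor of at most $e^\lambda$ on $A$, and at most $e^\varepsilon$ elsewhere. Hence
$$Z'\le e^\lambda Z+(e^\varepsilon-1)R\le e^\lambda Z+4\varepsilon h\delta\le(e^\lambda+\lambda)Z\le e^{2\lambda}Z.$$
The same holds with $V$ and $V'$ exchanged. The first term in $w$ thus changes by a factor of at most $e^{\lambda+2\lambda+(1-\gamma)\varepsilon}=e^\varepsilon$. The second term also changes by a factor of at most $e^\varepsilon$, and hence so does their minimum.

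*Privacy of $\bot$.* By (5), the total weight is $1-R/Z+E$, where
$$E=\sum_{z\notin A}\sum_yw(V,z,y)\le R/Z\le2h\delta.$$
Between $V$ and $V'$, the quantity $R/Z$ changes by a factor of at most $e^{2\varepsilon}$, and $E$ by a factor of at most $e^\varepsilon$. Two numbers in $[0,2h\delta]$ that are within a factor $e^\theta$ differ by at most $2h\delta\theta$. So the total weight changes by at most $6\varepsilon h\delta\le\varepsilon\beta$. Since $\Pr[\bot]\ge\beta$ on both instances, this probability changes by a factor of at most $1+\varepsilon\le e^\varepsilon$.

*Utility.* Set $p_z=(1-\beta)\psi(b(V,z))/Z(V)$ if $b(V,z)<T$, and $p_z=0$ otherwise. In the first case, $z\in J(V)$ by Lemma 4.3(b), and $w$ equals its first term. By (4), $\sum_zp_z\ge(1-\beta)(1-2h\delta)\ge1-2\beta$. □

**Theorem 4.5.** *Let $f\in\mathcal F$. Use the deficit functions of Lemma 4.2 or, if $f$ is monotonic, those built from $\check f$. Then `NestedInverse` is $\varepsilon$-DP, and with probability at least $\frac23$ its output satisfies*
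$$|M(V)-f(V)|\le\Big(1+\frac1{\Lambda^2}\Big)\omega_{\rho_3}(V)+\frac{2\,\omega_{\rho_2}(V)}{\Lambda^2}+\frac{\omega_{\rho_1}(V)}{\Lambda^2\ln D}.\tag{6}$$
*In particular, it is $(\rho_1,c)$-down neighborhood optimal with $c=c^*+O(\log\Lambda)$.*

*Proof.* The budget at each of levels 2 and 3 is $1-\gamma$ times the budget of the preceding level. The values of $K$ bound the numbers of outputs of the continuations. Applying Lemma 4.4 to levels 3, 2, and 1 in turn proves privacy.

Let $J_i(V)\subseteq[D]$ be the window at depth $\rho_i$. Its points are within $\omega_{\rho_i}(V)$ of $f(V)$. By Lemma 4.4, with probability at least $(1-2\beta)^3=(8/9)^3>\frac23$, we have $z_1\in J_1(V)$ and
$$z_i=\pi_{z_{i-1},\eta_i}(y_i)\quad\text{for some }y_i\in J_i(V),\qquad i=2,3.$$
On this event, $|z_1-f(V)|\le\omega_{\rho_1}(V)$. By (1),
$$|z_i-f(V)|\le(1+\eta_i)\,\omega_{\rho_i}(V)+\eta_i\,|z_{i-1}-f(V)|,\qquad i=2,3.$$
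Combining these inequalities gives (6).

By Lemma 3.3(b), the right side of (6) is at most $c\,\mathcal L(V,\rho_1)$, where
$$c=G(\rho_3)+\frac{G(\rho_3)+2G(\rho_2)}{\Lambda^2}+\frac{G(\rho_1)}{\Lambda^2\ln D}.\tag{7}$$
By (2) and Lemma 3.3(a), the last two terms are $O(1)$, and $G(\rho_3)\le c^*+O(\log\Lambda)$. □

### 4.3 Approximate Nested Inverse

Privacy holds for any deficit functions. We may therefore use ones that have wider windows but are easier to compute.

**Lemma 4.6.** *Let $f\in\mathcal F$, and let $\mu\ge1$ be an integer. Suppose that, for $i=1,2,3$, every point of the window at depth $\rho_i$ is within $\omega_{\mu\rho_i}(V)$ of $f(V)$. Then `NestedInverse` is $(\mu\rho_1,\mu c)$-down neighborhood optimal, with $c$ as in (7).*

*Proof.* Inequality (6) holds with $\mu\rho_i$ in place of $\rho_i$. By Lemma 3.3, $\omega_{\mu\rho_i}(V)\le\mu\,G(\rho_i)\,\mathcal L(V,\mu\rho_1)$. □

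As usual for exponential mechanisms, we count operations on real numbers at unit cost.

**Lemma 4.7.** *Suppose that the deficit functions come from Lemma 4.1. Given their lists of values, `NestedInverse` can be sampled in time polynomial in $1/\varepsilon$ and $\log D$.*

*Proof.* At level 1, at most $2h\rho_1$ nodes $z$ have a list value in $I_z$. All other nodes have the same penalty, $\rho_1-3T$. Treating these nodes as one group, we can compute $Z(V)$ and draw $z$ with probability $\psi(b(V,z))/Z(V)$.

For this $z$, levels 2 and 3 involve only polylogarithmically many points, so we can tabulate the distribution of $M_z(V)$. Return $(z,y)$ with conditional probability $(1-\beta)w(V,z,y)Z(V)/\psi(b(V,z))$, and $\bot$ otherwise. By (5), these probabilities sum to at most $1$. □

## 5 SPECIFIC FUNCTIONS

### 5.1 Threshold Statistics

Let $\phi(t,y)$ be nonincreasing in $y$, and let $\theta(y)$ be nondecreasing. Assume that both are rational-valued and computable in polynomial time. We call
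$$f(V)=\max\Big\{y\in[D]:\ y=0\ \text{ or }\sum_{t\in S(V)}\phi(t,y)>\theta(y)\Big\}$$
a *threshold statistic*. For tuples in $[D]$, examples include the following. The last two are not monotonic.

| Function | $\phi(t,y)$ | $\theta(y)$ |
|---|---|---|
| $k$-th largest value | $\mathbf 1[t\ge y]$ | $k-1$ |
| Median | $\mathbf 1[t\ge y]-\frac12$ | $0$ |
| Mean, rounded to an integer | $t-y+\frac12$ | $0$ |

### 5.2 A Polynomial-Time Instantiation

For nonnegative tuple weights $g$, the linear program that [10] uses for sums has value
$$F_g(V,j)=\min\Big\{\sum_x\sum_{t\in V(x)}g(t)\Big(1-\sum_{u\in x}p_u\Big)_+\ :\ 0\le p_u\le1,\ \sum_up_u\le j\Big\}.$$
It is nonincreasing in $j$, and $F_g(V,0)$ is the total weight. The next lemma adapts Lemmas 5.2 and 5.7 of [10].

**Lemma 5.1.** *Let $j\ge0$ be an integer.*

*(a) If $V\sim V'$, then $F_g(V,j+1)\le F_g(V',j)$.*

*(b) There is a set of at most $\ell j$ users such that the tuples owned by none of them have total weight at most $F_g(V,j)$.*

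*Proof.* For (a), take an optimal solution for $V'$ and raise the variable of the witness to $1$.

For (b), take an optimal solution $p$, and select the set $U$ of users with $p_u\ge1/\ell$. The integer $k=\ell j-|U|$ is at least $\sum_{u\notin U}\ell p_u$. Let $C$ be the weight of the tuples with no owner in $U$, and let $c_u$ be the weight of those among them that $u$ owns. Then
$$F_g(V,j)\ge C-\sum_{u\notin U}p_uc_u.$$
Also select the $k$ users outside $U$ with the largest $c_u$. Since $\ell p_u<1$ outside $U$, their values $c_u$ sum to at least $\sum_{u\notin U}\ell p_uc_u$. Each tuple has at most $\ell$ owners, so these users cover weight at least $\sum_{u\notin U}p_uc_u$ out of $C$. □

**Theorem 5.2.** *Every threshold statistic has a polynomial-time mechanism that is $(2\ell\rho_1,\ O(\ell\log\log D))$-down neighborhood optimal.*

*Proof.* Fix a depth $\rho$. Let $F_y^+$ and $F_y^-$ denote $F_g$ with $g$ equal to the positive and negative parts of $\phi(\cdot,y)$. For $0\le j<2\rho$, define
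$$\Phi_j(V,y)=F_y^+(V,j)-F_y^-(V,2\rho-j),$$
$$v_j(V)=\max\{y\in[D]:y=0\text{ or }\Phi_j(V,y)>\theta(y)\}.$$
Since $\Phi_j$ is nonincreasing in $y$, binary search finds $v_j(V)$ in polynomial time. Applying Lemma 5.1(a) to both terms gives $\Phi_{j+1}(V,y)\le\Phi_j(V',y)$ for neighbors. Hence $v_{j+1}(V)\le v_j(V')$, and Lemma 4.1 applies with $m=2$.

It remains to bound the window. Fix $y$. Apply Lemma 5.1(b) to $F_y^+(V,j)$, and delete those tuples of the selected users that have $\phi(t,y)>0$. This gives $W\in\mathcal N_{2\ell\rho}(V)$ with
$$\sum_{t\in S(W)}\phi(t,y)\le F_y^+(V,j)-F_y^-(V,0)\le\Phi_j(V,y).$$
Taking $y=v_j(V)+1$ shows that $f(W)\le v_j(V)$. If $v_j(V)=D$, this inequality is trivial.

In the same way, applying Lemma 5.1(b) to $F_y^-(V,2\rho-j)$ and deleting negative terms gives $W'\in\mathcal N_{2\ell\rho}(V)$ with $\sum_{t\in S(W')}\phi(t,y)\ge\Phi_j(V,y)$. Taking $y=v_j(V)$ shows that $f(W')\ge v_j(V)$. If $v_j(V)=0$, this is again trivial.

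Thus $|v_j(V)-f(V)|\le\omega_{2\ell\rho}(V)$. Lemma 4.6 with $\mu=2\ell$ and Lemma 4.7 complete the proof. □

## 6 LOWER BOUNDS

In the instances below, every tuple has a single owner. The bounds therefore hold for every $\ell$.

### 6.1 The Ratio

**Theorem 6.1.** *There is an $f\in\mathcal F$, depending only on $S(V)$, for which every $(\rho,c)$-down neighborhood optimal mechanism has $c\ge c^*-O(\log\Lambda)$, regardless of $\rho$.*

*Proof.* Let $t=\lfloor(\Lambda-\ln\Lambda)/\varepsilon\rfloor$. By Lemma 3.3(a), it suffices to prove $c\ge G(t)-2$, and we may assume $G(t)>2$.

Choose an admissible sequence with $a_0=0$ and $A:=a_t\ge G(t)-1$. Choose it nondecreasing if $\mathcal F$ is the monotonic class. Clipping all $a_j$ and $Y_j$ to $[0,A]$ preserves these properties, so assume $0\le a_j\le A$.

Put $B=\lceil2A\rceil=O(\Lambda)$ and $m=\lfloor\log_BD\rfloor$. Let $\nu_i(V)$ be the multiplicity of $i$ in $S(V)$, capped at $t$, and define
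$$f(V)=\max_{0\le i<m}\lfloor B^ia_{\nu_i(V)}\rfloor.$$
This function takes values in $[D]$ and belongs to $\mathcal F$.

Fix $t$ users, and let $V_i$ give each of them one tuple of value $i$. Consider the mechanism that, on input $W$, counts the number $j$ of these users $u$ with $W(\{u\})\ne\emptyset$ and outputs $\lfloor B^iY_j\rfloor$. It is $\varepsilon$-DP on all instances. For $W\preceq V_i$ we have $f(W)=\lfloor B^ia_j\rfloor$, so its error is at most $B^i$ with probability at least $\frac23$. Hence $\mathcal L(V_i,\rho)\le B^i$ for every $\rho$.

Suppose that a mechanism $M$ achieves $c\le A-1$. With probability at least $\frac23$, the output $M(V_i)$ is within $(A-1)B^i$ of $\lfloor B^iA\rfloor$, and so lies in $(B^i-1,\ B^{i+1}-1]$. These intervals are disjoint. By Lemma 3.1,
$$m\le\tfrac32e^{\varepsilon t}\le\frac{3\ln D}{2\Lambda}.$$
But $m=\Omega(\ln D/\ln\Lambda)$, a contradiction for large $D$. Therefore $c>A-1\ge G(t)-2$. □

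### 6.2 The Radius

The next bound is the usual point-packing argument, also used in [15]. We record it with its constant.

**Theorem 6.2.** *Let $f(V)$ be the largest tuple, capped at $D$, with value $0$ on the empty instance. If a $(\rho,c)$-down neighborhood optimal mechanism exists for some finite $c$, then $\rho\ge\frac1\varepsilon\ln\frac{2(D+1)}3-1$.*

*Proof.* For $y\in[D]$, let $V_y$ consist of $\rho+1$ users, each with one tuple of value $y$. The function equals $y$ throughout $\mathcal N_\rho(V_y)$, so $\mathcal L(V_y,\rho)=0$. The mechanism must therefore output exactly $y$ with probability at least $\frac23$. Lemma 3.1 gives $D+1\le\frac32e^{\varepsilon(\rho+1)}$. □

This completes the proof of Theorem 1.1.

*Remark.* Suppose $\varepsilon\ge\ln2$, and let $V_y$ instead consist of a single user with one tuple $y$. Randomized response on that user's presence gives $\mathcal L(V_y,\rho)=0$ for every $\rho$. The same proof then rules out every finite ratio once $D+1>\frac32e^\varepsilon$. The assumption $\varepsilon<\ln2$ is thus forced by the success probability $\frac23$ in the definition.

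## 7 FUTURE WORK

The remaining gaps are additive: $O(\log\log\log D)$ in the ratio and $O(\frac1\varepsilon(\log\log D)^2)$ in the radius. Our improvements are asymptotic in $D$. We have not optimized the lower-order terms, which dominate for moderate $D$, and reducing them would be the first step toward an implementation. Polynomial-time optimality for distinct count and maximum frequency, raised in [10], is not settled here.

## A THE LEADING CONSTANT OF THE GROWTH FUNCTION

We prove Theorem 3.4. Recall that $q=e^{-\Delta/2}$ and $q+q^3=\frac23$.

**The lower bound.** Let $k=\lceil\Delta/\varepsilon\rceil$ and $a_j=2\lfloor j/k\rfloor$. Let $X_j=j/k+\mathrm{Lap}(1/(k\varepsilon))$, and put $Y_j=2\,\mathrm{round}(X_j)-1$. Consecutive $Y_j$ have $\varepsilon$-close distributions.

Write $j/k=i+\sigma$, with $i$ an integer and $0\le\sigma<1$. Then $|Y_j-a_j|\le1$ whenever $X_j\in(i-\frac12,i+\frac32)$. By convexity in $\sigma$, the failure probability is at most
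$$\tfrac12\big(q^{1+2\sigma}+q^{3-2\sigma}\big)\le\tfrac12(q+q^3)=\tfrac13.$$
Thus $G_{\rm mon}(t)\ge2\lfloor t/k\rfloor\ge\frac{2\varepsilon t}{\Delta+\varepsilon}-2$.

**The upper bound.** For $\varepsilon>\frac14$, Lemma 3.3(a) suffices. Assume $\varepsilon\le\frac14$, and put $\varepsilon'=\varepsilon+2\varepsilon^2$. Define $Q(p)=\ln(2p)$ for $p\le\frac12$, and $Q(p)=-\ln(2(1-p))$ for $p\ge\frac12$.

If $p,p'\in(0,1)$ are the probabilities of an event under $\varepsilon$-close distributions, then
$$|Q(p)-Q(p')|\le\varepsilon'.\tag{8}$$
This is immediate when $p$ and $p'$ lie on the same side of $\frac12$. If $p<\frac12<p'$, then $1-p'\ge e^{-\varepsilon}/2$, so $2p'-1\le\varepsilon$. Hence
$$e^{Q(p)-Q(p')}=4p(1-p')\ge e^{-\varepsilon}\,4p'(1-p')\ge e^{-\varepsilon}(1-\varepsilon^2)\ge e^{-\varepsilon'}.$$

Now take an admissible sequence with $a_0=0$. Let $n$ be the integer with $2n<a_t\le2n+2$. We may assume $n\ge5$. For $0\le i\le n$, let $l_i$ be the first index with $a_{l_i}>2i$. For $i<n$, put $r_i=l_{i+1}-1$.

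Consecutive terms differ by at most $2$, by Lemma 3.3(a). Therefore $l_i\le r_i$, and both $a_{l_i}$ and $a_{r_i}$ lie in $(2i,2i+2]$. It follows that
$$\Pr[Y_j\le2i-1]+\Pr[Y_j>2i+3]\le\tfrac13\qquad\text{for }j\in\{l_i,r_i\}.\tag{9}$$

For $2\le i\le n-1$, let $\vartheta_j(i)=Q(\Pr[Y_j>2i-1])$. These numbers are finite. Indeed, by (9), the probability is at least $\frac23$ at $j=l_i$ and at most $\frac13$ at $j=l_{i-2}$, and all the $Y_j$ have the same null events. Define
$$\alpha_i=\vartheta_{l_i}(i),\qquad\beta_i=-\vartheta_{r_i}(i+2),\qquad\Delta_i=\varepsilon'(l_{i+1}-l_i+1).$$
By (9), $\alpha_i$ and $\beta_i$ are positive wherever they are defined.

For $2\le i\le n-3$, apply (9) at $l_i$ and at $r_i$, and use (8) between these indices. This gives
$$e^{-\alpha_i}+e^{-\beta_i-\Delta_i}\le\tfrac23,\qquad e^{-\alpha_i-\Delta_i}+e^{-\beta_i}\le\tfrac23.$$
Adding the two inequalities and applying the AM–GM inequality, we get
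$$\alpha_i+\beta_i\ge H(\Delta_i),\qquad\text{where }H(x)=2\ln\big(\tfrac32(1+e^{-x})\big).$$
The function $H$ is convex and decreasing, and $H(\Delta)=\Delta$.

For $1\le i\le n-2$, apply (8) to $\vartheta_j(i+1)$ from $j=r_{i-1}$ to $j=l_{i+1}$. This gives $\Delta_i\ge\beta_{i-1}+\alpha_{i+1}$. Summing over $i$ and using Jensen's inequality,
$$\bar\Delta:=\frac1{n-4}\sum_{i=1}^{n-2}\Delta_i\ \ge\ \frac1{n-4}\sum_{i=2}^{n-3}H(\Delta_i)\ \ge\ H(\bar\Delta).$$
Hence $\bar\Delta\ge\Delta$. On the other hand, $\sum_{i=1}^{n-2}\Delta_i\le\varepsilon'(t+n)$, so $(n-4)\Delta\le\varepsilon'(t+n)$. We conclude that
$$a_t\le2n+2\le\frac{2\varepsilon't+8\Delta}{\Delta-\varepsilon'}+2=(\kappa+O(\varepsilon))\,\varepsilon t+O(1).\qquad\square$$
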